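# Polynomial-time mean estimation under ambiguity at the tensor PCA threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the spurious model of Gallegos and Ritter, an object is observed as an unordered set of $b$ variants in $\mathbb R^d$. One of them, the regular variant, comes from the population of interest. We study how accurately its mean can be estimated in polynomial time when $b$ is fixed and $d$ is large. We assume that, given the other variants, the regular one is centered at this mean and has subexponential tails of known scale. The other variants are otherwise arbitrary. Once the number $n$ of objects exceeds $d^{b/2}$ by a polylogarithmic factor, our algorithm computes $b$ vectors one of which has, with high probability, error $O(d^{1/4}n^{-1/(2b)}\ln^2n)$. A more general bound allows for outlying objects.

Without outliers, the minimax rate is $(d/n)^{1/(2b)}$ up to logarithmic factors, so the algorithm is nearly optimal for $b=2$. For $b\ge3$, the conjectured hardness of tensor PCA implies that the exponent $1/4$ cannot be lowered in polynomial time, even for normal populations. This reduction covers $n=d^a$ with $a>b(b+1)/2$. A corresponding bound for low-degree polynomial tests covers smaller samples, too.

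*AMS subject classification:* 62H12; 62F35; 68Q17

*Keywords:* Variants; Spurious model; List-decodable estimation; Sums of squares; Statistical–computational gap

## 1. Introduction

### 1.1. Ambiguity in high dimension

A machine that cannot decide between several readings of an object may report one feature vector for each reading. Gallegos and Ritter [13] call these vectors *variants*. The correct reading yields the *regular* variant, and the remaining ones are *irregular*. In their spurious model, the irregular variants may follow a different unknown law in every object. Some objects, the *outliers*, have no regular variant.

Their estimator selects the most homogeneous cross section of the data. They observe that it is inconsistent, although its bias disappears as the irregular variants become diffuse. They also observe that it is hard to compute, and they propose local improvement steps with random restarts. This leaves open what accuracy an *efficient* procedure can guarantee.

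We answer this question for the mean, under a centering and a tail condition. Up to logarithmic factors, two variants cause no computational loss. With three or more there is a polynomial loss, provided that a standard hardness conjecture holds, and we determine its exponent.

### 1.2. Motivating examples

(a) *A list is needed.* If the $b$ variants are independent normal vectors with different means, any of them may be the regular one. We therefore allow an estimator to return $b$ vectors. Its *error* is the distance from the true mean $\mu$ to the nearest of them.

(b) *Dependence must be restricted.* Draw two independent uniform variables on $[0,1]$ and declare the larger one regular with probability $p$. The law of the unordered pair does not depend on $p$, whereas $\mu=(1+p)/3$. No list of bounded length is consistent. We will assume that the conditional mean of the regular variant, given the others, is $\mu$.

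(c) *A polynomial with the mean as a root.* Under this assumption, and if the moments exist,

$$E\prod_{j=1}^b\,(t-u\cdot x_{i,j})\quad\text{is divisible by}\quad t-u\cdot\mu. \tag{1}$$

The product does not depend on the order of the variants $x_{i,1},\dots,x_{i,b}$. For fixed $u$, an error $n^{-1/2}$ in the coefficients may move the roots by $n^{-1/(2b)}$. Working coordinate by coordinate thus suggests the error $d^{1/2}n^{-1/(2b)}$, which is small only for $n\gg d^b$. We will need only the square root of this sample size. At that size the coefficient tensor of (1) cannot be estimated accurately in the Euclidean norm.

### 1.3. Results and earlier work

Table 1 summarizes the rates. The main result, Theorem 2.1(a), is the algorithm in the last row. It rests on no hardness conjecture.

**Table 1.** Errors for fixed $b$, without outliers and up to logarithmic factors, under conditions (C) and (T) of Section 2, in the range where these errors are small.

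| | Error | Upper bound | Lower bound |
|---|---|---|---|
| No ambiguity | $(d/n)^{1/2}$ | classical | classical |
| $b$ variants | $(d/n)^{1/(2b)}$ | 2.1(b) | 4.2 |
| $b$ variants, polynomial time | $(d^{b/2}/n)^{1/(2b)}$ | 2.1(a) | 4.3 (conditional; $n=d^a$, $a>b(b+1)/2$) |

Two obstacles have to be overcome. First, the irregular variants may have large joint moments, which inflate the noise in (1). We show how to trim them without knowing which variant is regular: with high probability, a *minimal* offending set of variants is entirely irregular. Second, we must find a linear factor of a noisy polynomial whose cofactor is unknown and need not have low rank. We show that a near-maximizer of a semidefinite relaxation is correlated with *every* approximate linear factor.

Pooling all variants gives an instance of list-decodable mean estimation with inlier fraction $1/b$; see Charikar et al. [7] and Diakonikolas et al. [10]. Guarantees for that problem cannot give our rates. Chen et al. [8] show that error $\delta$ there requires a list of length $\exp(\Omega(\delta^{-2}\ln^2b))$, even for normal inliers and unlimited data.

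Products such as (1) have precedents. Lamy [19] uses roots of polynomials to identify the laws of mutually independent anonymous bids. Vidal et al. [23] and Arora and Ge [2] multiply alternative linear equations and then linearize.

The scale $d^{b/2}$ is familiar from tensor PCA [16,20], tensor completion [4], higher-order canonical correlation [12], and the refutation of semirandom constraints [1,15]. We borrow from this literature the sum-of-squares relaxation and the Cauchy–Schwarz device for odd order. Frequent subsets of variables also receive special treatment in [15]. Our trimming scores use matrix exponential weights [3], which Dong et al. [11] applied to outlier detection. Leading singular vectors of flattened tensors are used to locate a mean in [8].

### 1.4. General notation and preliminaries

The number $b\ge2$ is fixed, and $C,c,C_1,\dots$ are positive constants that depend only on $b$. Unnumbered constants may change from line to line. We write $1..b=\{1,\dots,b\}$, assume $n\ge2$, and put

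$$\ell=\lceil6\ln n\rceil .$$

The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. For symmetric matrices, $\preceq$ is the semidefinite order. For forms (homogeneous polynomials), $F\preceq G$ means that $G-F$ is a sum of squares. Running times count arithmetic operations on real numbers; see Appendix A(e). All proofs are in Appendix B.

## 2. Estimation with spurious variants and outliers

The objects $Z_i=(Z_{i,1},\dots,Z_{i,b})\in(\mathbb R^d)^b$, $i\in1..n$, are independent but need not be identically distributed. Objects with fewer than $b$ variants are padded with zero vectors.

(a) *Regular objects.* The residual $\xi_i=Z_{i,1}-\mu$ of a regular object satisfies

**(C)** $\ E[\xi_i\mid Z_{i,2},\dots,Z_{i,b}]=0$;

**(T)** $\ E[\cosh(u\cdot\xi_i)\mid Z_{i,2},\dots,Z_{i,b}]\le2$ for all unit vectors $u$.

Condition (T) fixes the scale. Condition (C) holds if the regular variant has mean $\mu$ and is independent of the others. This covers situation (B) of [13, Section 2], and situation (A) there when the noise is independent of the regular variant. The irregular variants may be deterministic, mutually dependent, or without moments.

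(b) *Outliers.* An unknown, nonrandom set of at most $\varepsilon n$ objects has arbitrary laws. The bound $\varepsilon$ is known.

(c) *Permutations.* We observe $x_i=(x_{i,1},\dots,x_{i,b})$, a rearrangement of $Z_i$. The permutations are independent of the objects, which can be enforced by shuffling. The position of the regular variant is $h_i$.

**2.1 Theorem.** *Assume* (C) *and* (T).

(a) *Suppose that*

$$\delta:=C\ln^2n\,\Big(\frac{d^{b/2}}n+\varepsilon+\frac{\varepsilon d^b}n\Big)^{1/(2b)}\le1 .$$

*The algorithm of Section 2.10 returns at most $b$ vectors, and its error is at most $\delta$ with probability at least $1-1/n$. Its running time is $Cn^{O(1)}$, with an absolute exponent.*

(b) *Without a bound on the running time, the same guarantee can be achieved with $\delta=C\ln^2n\,(d/n+\varepsilon^2)^{1/(2b)}$, whenever this number is at most $1$.*

The algorithm maintains a short list of centers, one of which is within a known radius $R$ of $\mu$. Trimming and reduction shrink the radius, and pruning keeps the list short.

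### 2.2. Trimming of variants

Consider a batch of $m$ objects, numbered $1..m$, a center $\theta$, and a radius $R>0$. Put $y_{i,j}=x_{i,j}-\theta$ and

$$L=(R+\ell)^2,\qquad \beta_k=2^b(b+1)(dL)^k .$$

For $S\subseteq1..b$, let $K_{i,S}$ be the tensor product of $b$ matrices, the $j$th of which is $y_{i,j}y_{i,j}^T$ if $j\in S$ and $I_d$ otherwise.

**The trimming step**

// Input: a batch, $\theta$, and $R$.

// Output: trimmed vectors $\bar y_{i,j}$.

Start with $A_1=\dots=A_b=0$. For $i=1,\dots,m$:

(i) Form the following matrix of order $d^b$ and trace one:

$$W_i=\frac1{b+1}\Big(d^{-b}I+\sum_{k=1}^b\frac{\exp(A_k/\beta_k)}{\operatorname{tr}\exp(A_k/\beta_k)}\Big).$$

(ii) Call $S$ *heavy* if $\operatorname{tr}(W_iK_{i,S})>L^{\#S}$. Let $J_i$ consist of the positions that belong to no inclusion-minimal heavy set.

(iii) Put $\bar y_{i,j}=y_{i,j}$ for $j\in J_i$, and $\bar y_{i,j}=0$ otherwise.

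(iv) For each nonempty $S\subseteq J_i$, add $K_{i,S}$ to $A_{\#S}$.

For the analysis, put $\Delta=\mu-\theta$, $\ w_{i,j}=\Delta-\bar y_{i,j}$, and $w_{i,S}=\bigotimes_{j\in S}w_{i,j}$.

**2.3 Lemma.** *Let $\theta$ and $R$ be fixed, with $|\Delta|\le R$.*

(a) *For any data, $|w_{i,j}|^2\le CdL$, and for every $S$ of size $k$,*

$$\Big\|\sum_{i=1}^mw_{i,S}w_{i,S}^T\Big\|\le CL^k(m+\ell d^k).$$

(b) *With probability at least $1-Cme^{-\ell}$, no minimal heavy set of any regular object $i$ contains $h_i$.*

### 2.4. The reduction step

The trimmed sample version of (1) is a form in $z=(t,u)\in\mathbb R^{1+d}$:

$$F(t,u)=\frac1m\sum_{i=1}^m\prod_{j=1}^b(\gamma Rt-\bar y_{i,j}\cdot u),\qquad \gamma=\frac1{4\sqrt b\,(4b^2)^b}. \tag{2}$$

On the unknown hyperplane $\gamma Rt=\Delta\cdot u$, it equals

$$N(u)=\frac1m\sum_{i=1}^m\prod_{j=1}^b(w_{i,j}\cdot u).$$

We measure forms in a norm that can be computed. Let $\mathcal P$ be the set of linear functionals $\Lambda$ on forms of degree $2b$ that are nonnegative on squares and satisfy $\Lambda(|z|^{2b})=1$. For a form $G$ of degree $b$, in any number of variables, put

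$$\|G\|_*^2=\max_{\Lambda\in\mathcal P}\Lambda(G^2).$$

The next proposition says that $F$ nearly vanishes on the hyperplane. The lemma after it extracts information about the normal vector.

**2.5 Proposition.** *Let $\theta$ and $R$ be fixed, with $|\Delta|\le R$. Let $d^{b/2}\le m\le n$, and let the batch contain at most $s$ outliers. With probability at least $1-Cn^{-3}$,*

$$\|N\|_*^2\le C\ell^2L^b\Big(\frac{d^{b/2}}m+\frac{s(m+d^b)}{m^2}\Big).$$

**2.6 Lemma.** *Let $F\ne0$ be any form of degree $b$, let $\nu$ be a unit vector, and let $\Pi$ be the orthogonal projection onto $\nu^\perp$. Suppose that $\|F\circ\Pi\|_*\le\frac14\|F\|_*$. Then every $\Lambda\in\mathcal P$ with $\Lambda(F^2)\ge\frac34\|F\|_*^2$ satisfies*

$$\Lambda\big((\nu\cdot z)^2|z|^{2b-2}\big)\ge16\gamma^2 .$$

**The reduction step**

// Input: a batch, $\theta$, and $R$.

// Output: at most $1+\gamma^{-2}$ new centers.

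(i) Trim the batch and compute the form (2).

(ii) Find $\Lambda\in\mathcal P$ with $\Lambda(F^2)\ge\frac34\|F\|_*^2$.

(iii) Compute an orthonormal eigenbasis of the $d\times d$ matrix $M=\Lambda(uu^T|z|^{2b-2})$.

(iv) Return $\theta$ and the points $\theta\pm\frac12\gamma Rf$, where $f$ runs over the basis vectors with eigenvalue at least $2\gamma^2$.

**2.7 Proposition.** *Put $\kappa=(1-\gamma^2/4)^{1/2}$. If $|\Delta|\le R$ and $\|N\|_*\le\frac14(\gamma R)^b$, then one of the new centers is within $\kappa R$ of $\mu$.*

### 2.8. Pruning

Pruning uses only the first $n'=\lceil n/2\rceil$ objects. A *window* for $t\in\mathbb R$ is a closed interval with integer endpoints that contains $[t-\ell,t+\ell]$ and has length at most $\ell_1=(b+1)(2\ell+1)$. For a unit vector $u$, an interval $I$, and $k\in0..b$, put

$$H_{u,I,k}(t)=\frac1{n'}\sum_i\ \prod_{j:\,u\cdot x_{i,j}\in I}(t-u\cdot x_{i,j}).$$

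Here the sum runs over those $i\le n'$ for which exactly $k$ of the numbers $u\cdot x_{i,j}$ lie in $I$. With a sufficiently large $C$, let

$$\eta=C\ell^{\,b+1/2}\big(\sqrt{d/n}+\varepsilon\big),\qquad \rho=\big(2(b+1)^2\eta\big)^{1/b}.$$

Call $t$ *admissible for $u$* if $|H_{u,I,k}(t)|\le\eta$ for all windows $I$ for $t$ and all $k$. Below, $C_0$ is a large constant and $C_1=C_0+1$.

**The pruning step**

// Input: a finite list of centers and a radius $R\ge\rho$.

// Output: at most $b$ of these centers.

(i) Choose a maximal sublist whose mutual distances exceed $C_0R$. If it has at most $b$ members, return it.

(ii) Otherwise take $b+1$ of its members, $\theta_0,\dots,\theta_b$. Find a unit vector $u$ such that the numbers $u\cdot\theta_j$ are more than $3R$ apart.

(iii) Delete each $\theta_j$ for which none of the points $u\cdot\theta_j+r/n$, with $r\in\mathbb Z$ and $|r|\le Rn$, is admissible for $u$. If nothing is deleted, report failure. Otherwise go to (i).

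**2.9 Proposition.** *Let $\rho\le1$. With probability at least $1-e^{-\ell}$, the following holds simultaneously for all $R\ge\rho$ and all finite lists with error at most $R$: the pruning step does not fail, and its output has error at most $C_1R$.*

### 2.10. The overall algorithm

Let $J$ be the least integer with $C_1\kappa^J\le\frac12$. With constants $C_2,C_3$ chosen in Appendix B, put

$$\alpha=\frac{d^{b/2}}n+\varepsilon+\frac{\varepsilon d^b}n,\qquad R_*=C_3\ell^2\alpha^{1/(2b)} .$$

Take $C_2\ell$ disjoint batches of size $m=\lfloor n/(3C_2\ell)\rfloor$ from the last $n-n'$ objects.

(i) Prune the list of all variants of the first $n'$ objects, with radius $\ell\sqrt d$. Put $R=C_1\ell\sqrt d$.

(ii) If $\kappa^JR<R_*$, return the list.

(iii) Do the following $J$ times. Take an unused batch, replace each center by the output of its reduction step, and replace $R$ by $\kappa R$.

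(iv) Prune with radius $R$, replace $R$ by $C_1R$, and go to (ii).

## 3. Special regular populations

In this section the regular variant is independent of the irregular ones. We may then apply any fixed feature map to all variants and estimate the mean of the regular feature, provided that it satisfies (T).

### 3.1. The Gaussian model

The law $N(\mu,V)$ satisfies (T) whenever $V\preceq I_d$, since $e^{1/2}<2$. Thus Theorem 2.1 applies without further knowledge of $V$. The covariance matrix can be estimated, too.

**3.2 Corollary.** *Let the regular variants be $N(\mu,V)$ with $V\preceq I_d$, independent of the irregular ones. Suppose that*

$$\delta:=C\ln^2n\,\big(d^b/n+\varepsilon+\varepsilon d^{2b}/n\big)^{1/(2b)}\le1 .$$

*In polynomial time one can compute at most $b^2$ pairs $(\hat\mu,\hat V)$ such that, with probability at least $1-6/n$, one pair satisfies $|\hat\mu-\mu|\le\delta$ and $\|\hat V-V\|_F\le\delta$ in the Frobenius norm.*

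### 3.3. The coin-tossing model

Let the regular variant consist of $d$ independent throws of possibly different $s$-sided coins, as in [13, Section 3.8]. Encode each throw by its indicator vector. The mean in $\mathbb R^{sd}$ is the table of probabilities.

For a unit vector $u=(u_1,\dots,u_d)$, the variable $u\cdot\xi_i$ is a sum of independent centered terms with ranges at most $\sqrt2|u_k|$. Hoeffding's lemma gives $E\cosh(u\cdot\xi_i)\le e^{1/4}$. Hence Theorem 2.1 estimates the table, with $sd$ in place of $d$. Overlapping substrings of one sequence generally violate (C) and are not covered.

## 4. Lower bounds

All lower bounds use one family of objects. Their irregular variants cancel the shift of the regular one up to order $b$. The resulting law resembles the hard instances for higher-order canonical correlation in [12].

Let $P_0$ be the law of $b$ independent $N(0,I_d)$ vectors, let $\|\cdot\|_2$ be the norm of $L^2(P_0)$, and put $s_\theta(x)=1-\exp(\theta\cdot x-|\theta|^2/2)$. Call an instance of the model *normal* if its regular variants are $N(\mu,I_d)$ and independent of the irregular ones.

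**4.1 Lemma.** *Let $0<|\theta|\le\frac12$. There is a regular object whose regular variant is $N(\theta,I_d)$ and independent of the others, and whose $P_0$-density $p_\theta$ after uniform shuffling satisfies*

$$\Big\|p_\theta-1+\prod_js_\theta(x_j)\Big\|_2\le Ce^{-c/|\theta|^2}. \tag{3}$$

*The value $p_\theta(x)$ depends only on $|\theta|$ and the numbers $\theta\cdot x_j$. Moreover,*

$$\Big\|p_\theta-1+(-1)^b\prod_j(\theta\cdot x_j)\Big\|_2\le C|\theta|^{b+1},\qquad \|p_\theta-1\|_2\le C|\theta|^b. \tag{4}$$

It follows first that Theorem 2.1(b) is sharp up to its logarithmic factor.

**4.2 Theorem.** *Let $n\ge d$ and $0\le\varepsilon\le1$. For every estimator that returns at most $b$ vectors, there is a normal instance on which its error exceeds $c\,(d/n+\varepsilon^2)^{1/(2b)}$ with probability at least $1/2$.*

In tensor PCA [20] one observes $Y=\lambda v^{\otimes b}+\Xi$. Here $v$ is uniform on $\{\pm d^{-1/2}\}^d$, and the $d^b$ entries of $\Xi$ are independent standard normal variables. We use the following form of the usual hardness conjecture.

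**(TP$_b$)** If $\lambda=d^\beta$ with fixed $\beta<b/4$, then no randomized polynomial-time algorithm finds, for all large $d$ and with probability at least $1/4$, a unit vector $\hat v$ with $|\hat v\cdot v|\ge1/2$.

Evidence for the hardness of tensor PCA includes reductions from hypergraph planted clique [5] and from noisy XOR [6].

**4.3 Theorem.** *Let $b\ge3$ and assume* (TP$_b$). *Fix $a>b(b+1)/2$ and $\zeta>0$, and put $n=\lceil d^a\rceil$. No randomized polynomial-time algorithm achieves error at most*

$$d^{1/4-\zeta}\,n^{-1/(2b)}$$

*with probability at least $1/2$ for all large $d$ and all normal instances without outliers. This holds even if it may return polynomially many vectors.*

The next bound is unconditional and also covers smaller samples. It concerns tests based on polynomials, in the sense of [18].

**4.4 Proposition.** *Let $0<\delta\le\min(1/2,1/\ln n)$ and $D\le d$. Let $E_0$ refer to $n$ independent objects with law $P_0$. Let $E_1$ refer to $n$ objects that are, given $v$, independent with density $p_{\delta v}$, where $v$ is as above. Every polynomial $f$ of degree at most $D$ in the data satisfies*

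$$(E_1f-E_0f)^2\le\Big[\exp\Big(C\sqrt{D/d}+Cn\delta^{2b}(D/d)^{b/2}\Big)-1\Big]\operatorname{Var}_0f .$$

Thus polynomials of polylogarithmic degree do not separate the two laws when $\delta$ is, in addition, below $d^{1/4}n^{-1/(2b)}$ by a power of $d$.

Three matters are not settled here. We have no reduction from tensor PCA for $n\le d^{b(b+1)/2}$. For $n\ge d^b$, outliers contribute $\varepsilon^{1/(2b)}$ to the efficient bound and $\varepsilon^{1/b}$ to the minimax rate, and we do not close this gap. Finally, the constants grow very rapidly with $b$, so we do not propose the algorithm for practical use as it stands.

## Appendix A. General tools

(a) *Quadratic forms.* Let $\xi$ be centered, with $E\cosh(u\cdot\xi)\le2$ for all unit vectors $u$. Then $E\xi\xi^T\preceq2I$, and for $B\succeq0$,

$$P[\xi^TB\xi>\ell^2\operatorname{tr}B]\le4e^{-\ell}. \tag{5}$$

Indeed, $x\mapsto\cosh\sqrt x$ is convex. Diagonalizing $B\ne0$ gives $E\cosh\sqrt{\xi^TB\xi/\operatorname{tr}B}\le2$, and Markov's inequality applies.

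(b) *Matrix martingales* (see [9,17,21]). Let $D_1,\dots,D_m$ be square integrable martingale differences of size $p\times q$. Write $E_i$ for the expectation given the past before step $i$. Let $V$ be the larger of the norms of

$$\sum_i(D_iD_i^T+E_iD_iD_i^T)\qquad\text{and}\qquad\sum_i(D_i^TD_i+E_iD_i^TD_i).$$

Then, for every $v>0$,

$$P\Big[\Big\|\sum_iD_i\Big\|>2\sqrt{v\ell},\ V\le v\Big]\le(p+q)e^{-\ell}. \tag{6}$$

For completeness, let $X_i=\sqrt{\ell/v}\,\big(\begin{smallmatrix}0&D_i\\D_i^T&0\end{smallmatrix}\big)$. Delyon's inequality $e^{x-x^2/6}\le1+x+x^2/3$ gives $\ln E_ie^{X_i-X_i^2/6}\preceq E_iX_i^2/3$. By Lieb's concavity theorem, $\operatorname{tr}\exp\sum_{i\le k}(X_i-X_i^2/6-E_iX_i^2/3)$ is a supermartingale. It starts at $p+q$ and ends above $e^{\ell}$ on the event in (6).

(c) *Sums of squares.* Each $\Lambda\in\mathcal P$ obeys the Cauchy–Schwarz inequality, and evaluations at unit vectors belong to $\mathcal P$. So $\|\cdot\|_*$ is a norm, and it dominates the supremum on the unit sphere. If $G^2\preceq r|z|^{2b}$, then $\|G\|_*^2\le r$. For a linear map $A$,

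$$\Lambda\big((G\circ A)^2\big)\le\|G\|_*^2\,\Lambda(|Az|^{2b}). \tag{7}$$

To see this, normalize the functional $Q\mapsto\Lambda(Q\circ A)$. If the normalizer is zero, both sides vanish because $G^2\preceq r|z|^{2b}$ for some $r$. In particular, composition with a contraction does not increase $\|\cdot\|_*$.

(d) *A uniform law.* Let the functions $f_\omega$, $\omega\in\Omega\subseteq\mathbb R^k$, be bounded in modulus by $B$. Suppose that the relation $r<f_\omega(x)$ is a fixed Boolean combination of at most $C$ polynomial inequalities of degree at most $C$. The subgraphs then have VC dimension $O(k)$ [14]. Symmetrization, the entropy bound for VC classes [22], and the bounded differences inequality give, for independent $X_1,\dots,X_N$,

$$\sup_\omega\Big|\frac1N\sum_i\big(f_\omega(X_i)-Ef_\omega(X_i)\big)\Big|\le CB\sqrt{(k+\ell)/N}$$

with probability at least $1-e^{-\ell}$.

(e) *Computation.* We treat spectral decomposition as a polynomial-time primitive, and randomized algorithms may draw normal variables. In Theorem 2.1(a), all matrices have order at most $(d+1)^b\le2^bn^2$.

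The set $\mathcal P$ is defined by one linear equation and one semidefinite constraint. Within its affine hull it lies between two balls, centered at the uniform law on the sphere, whose radii have ratio at most $Cd^{O(b)}$. The objective $\Lambda(F^2)$ is linear and nonnegative on $\mathcal P$. The ellipsoid method therefore reaches $3/4$ of its maximum in time $Cn^{O(1)}$.

## Appendix B. Proofs

In the proofs for Section 2 we condition on the permutations, the outliers, and all irregular variants. These become deterministic. The residuals $\xi_i$ remain independent and centered, and they satisfy (5).

**Proof of Lemma 2.3.** (a) The empty set is not heavy, and every heavy set contains a minimal one. Hence no subset of $J_i$ is heavy. For $S\subseteq J_i$ of size $k$, the term $d^{-b}I$ in $W_i$ yields

$$\|K_{i,S}\|=\prod_{j\in S}|y_{i,j}|^2\le(b+1)d^k\operatorname{tr}(W_iK_{i,S})\le(b+1)(dL)^k .$$

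The case $k=1$ gives the bound on $|w_{i,j}|$.

Let $X$ be the increment of $A_k/\beta_k$ at object $i$. Then $0\preceq X\preceq I$ and $(b+1)\operatorname{tr}(W_iX)\le d^{-k}$. By the Golden–Thompson inequality and $e^X\preceq I+2X$, this increment multiplies $\operatorname{tr}\exp(A_k/\beta_k)$ by at most $1+2d^{-k}$. The initial trace is $d^b$. At the end, therefore,

$$\|A_k\|\le\beta_k(b\ln d+2md^{-k})\le CL^k(m+\ell d^k).$$

Now $w_{i,j}w_{i,j}^T\preceq2(LI_d+\bar y_{i,j}\bar y_{i,j}^T)$. Take the tensor product over $j\in S$, with identities at the other positions. The result is bounded by

$$2^k\sum_{S'\subseteq S\cap J_i}L^{k-\#S'}K_{i,S'} .$$

On summing over $i$, the matrices $K_{i,S'}$ that occur for a given $S'$ add up to at most $A_{\#S'}$, or to $mI$ if $S'$ is empty. This proves (a).

(b) Fix a regular object $i$ and a set $S\not\ni h_i$, and condition on the preceding objects. The trace $\operatorname{tr}(W_iK_{i,S})$ is a positive linear functional of the tensor factor at position $h_i$. Hence there is a matrix $B\succeq0$, not depending on $\xi_i$, such that

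$$\operatorname{tr}(W_iK_{i,S})=\operatorname{tr}B,\qquad \operatorname{tr}(W_iK_{i,S\cup\{h_i\}})=(\Delta+\xi_i)^TB(\Delta+\xi_i).$$

By (5), the second expression is at most $(R+\ell)^2\operatorname{tr}B$, except with probability $4e^{-\ell}$. When this bound holds, $S\cup\{h_i\}$ can be heavy only if $S$ is, so it is not a minimal heavy set. Take the union bound over $i$ and $S$. □

**Proof of Proposition 2.5.** Write $mN=\sum_if_i$ with $f_i(u)=w_{i,1..b}\cdot u^{\otimes b}$. For the set $O$ of outliers, Lemma 2.3(a) gives

$$\Big(\sum_{i\in O}f_i\Big)^2\preceq s\sum_{i=1}^mf_i^2\preceq CsL^b(m+\ell d^b)|u|^{2b}.$$

Fix $h\in1..b$. From now on, sums over objects run over the regular ones with $h_i=h$. By the triangle inequality, it suffices to show that $f=\sum_if_i$ satisfies

$$f^2\preceq C\ell^2L^bd^{b/2}m\,|u|^{2b} \tag{8}$$

with the stated probability.

For $j\ne h$, define $w^\circ_{i,j}$ like $w_{i,j}$, but trim only those minimal heavy sets that do not contain $h$. These sets depend only on $W_i$ and the irregular variants. So $w^\circ_{i,j}$ is determined by the past before object $i$. It also satisfies $|w^\circ_{i,j}|^2\le CdL$, since heavy singletons are trimmed.

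Let $\mathcal G$ be the event that the conclusion of Lemma 2.3(b) holds and that $|\xi_i|^2\le\ell^2d$ for all regular $i$. Its complement has probability at most $Cne^{-\ell}$. On $\mathcal G$ we have $w_{i,h}=-\xi_i$ and $w_{i,j}=w^\circ_{i,j}$ for $j\ne h$.

Put $p=\lfloor b/2\rfloor$ and $U=u^{\otimes p}$. Split the positions other than $h$ into two fixed sets of sizes $b-1-p$ and $p$. Let $a_i$ and $c_i$ be the corresponding tensor products of the $w^\circ_{i,j}$. Since $d^p\le m$, Lemma 2.3(a) gives

$$\Big\|\sum_iw_{i,S}w_{i,S}^T\Big\|\le C\ell L^{\#S}m\qquad\text{for }\#S\le p. \tag{9}$$

*Even case, $b=2p$.* The matrices $D_i=(\xi_i\otimes a_i)c_i^T$ are martingale differences, and $f=-U^T(\sum_iD_i)U$ on $\mathcal G$. We have

$$D_iD_i^T=|c_i|^2(\xi_i\otimes a_i)(\xi_i\otimes a_i)^T,\qquad E_iD_iD_i^T\preceq2|c_i|^2\,I_d\otimes a_ia_i^T,$$

$$D_i^TD_i=|\xi_i|^2|a_i|^2c_ic_i^T,\qquad E_iD_i^TD_i\preceq2d\,|a_i|^2c_ic_i^T .$$

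By (9), $V\le C\ell L^bd^pm$ on $\mathcal G$. Thus (6) gives $\|\sum_iD_i\|^2\le C\ell^2L^bd^pm$ on $\mathcal G$, outside an event of probability $2ne^{-\ell}$. Any square matrix $A$ satisfies $(U^TAU)^2\preceq|U|^2|AU|^2\preceq\|A\|^2|U|^4$, so (8) follows.

*Odd case, $b=2p+1$.* Put

$$B_i=a_ic_i^T,\qquad q_i=U^TB_iU,\qquad \Gamma_i(x)=\sum_{i'<i}(\xi_{i'}\cdot x)B_{i'},\qquad D_i=B_i\otimes\Gamma_i(\xi_i).$$

The matrix $B_i$ and the linear map $\Gamma_i$ are determined by the past, so the $D_i$ are martingale differences. On $\mathcal G$ we have $f=-u\cdot\sum_iq_i\xi_i$. Lagrange's identity yields

$$f^2\preceq|u|^2\Big|\sum_iq_i\xi_i\Big|^2=|u|^2\Big(\sum_i|\xi_i|^2q_i^2+2(U\otimes U)^T\Big(\sum_iD_i\Big)(U\otimes U)\Big). \tag{10}$$

For the first term, use Lemma 2.3(a) with $k=b-1$, together with $d\le d^{b/2}\le m$:

$$\sum_i|\xi_i|^2q_i^2\preceq C\ell^2dL^{b-1}(m+\ell d^{b-1})|u|^{4p}\preceq C\ell^3L^{b-1}d^{b/2}m\,|u|^{4p}. \tag{11}$$

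For the second term, put $Q=\ell L^{b-1}d^pm$. By (9), both $\sum_iB_iB_i^T$ and $\sum_iB_i^TB_i$ have norm at most $CQ$ on $\mathcal G$. Fix $i$ and $x$. By (5), $|\xi_{i'}\cdot x|\le\ell|x|$ for all $i'<i$, except with probability $4ne^{-\ell}$. Applying (6) to the sum that defines $\Gamma_i(x)$, we obtain

$$\|\Gamma_i(x)\|^2\le C\ell^3|x|^2Q \tag{12}$$

on $\mathcal G$, outside an event of probability $Cne^{-\ell}$. The same holds for $x=\xi_i$, by conditioning on $\xi_i$, which is independent of the preceding objects. Take the union bound over all $i$ and $x\in\{e_1,\dots,e_d,\xi_i\}$, where the $e_k$ are the coordinate vectors. Its cost is $Cn^3e^{-\ell}\le Cn^{-3}$.

On the remaining event, $\|\Gamma_i(\xi_i)\|^2\le C\ell^5dQ$. Since $E\xi_i\xi_i^T\preceq2I$, we also have

$$\|E_i\Gamma_i(\xi_i)\Gamma_i(\xi_i)^T\|\le2\sum_{k=1}^d\|\Gamma_i(e_k)\|^2\le C\ell^3dQ,$$

and likewise with the two factors reversed. Now $D_iD_i^T=B_iB_i^T\otimes\Gamma_i(\xi_i)\Gamma_i(\xi_i)^T$, and similarly for $D_i^TD_i$. Hence $V\le C\ell^5dQ^2$. A last application of (6), at the cost $2n^2e^{-\ell}$, gives

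$$\Big\|\sum_iD_i\Big\|\le C\ell^3\sqrt d\,Q=C\ell^4L^{b-1}d^{b/2}m .$$

Insert this and (11) in (10), and use $\ell^2\le L$. This proves (8). □

**Proof of Lemma 2.6.** Normalize $\|F\|_*=1$. Put $\tau=\nu\cdot z$ and $\lambda_0=4b^2$, so that $16\gamma^2=1/(b\lambda_0^{2b})$. Suppose that the claim fails. Let $\Pi_\lambda=\Pi+\lambda\nu\nu^T$. For $|\lambda|\le\lambda_0$, the binomial theorem and $\binom bk\le b\binom{b-1}{k-1}$ give

$$|\Pi_\lambda z|^{2b}=(|\Pi z|^2+\lambda^2\tau^2)^b\preceq|z|^{2b}+b\lambda_0^{2b}\,\tau^2|z|^{2b-2}.$$

Thus $\Lambda(|\Pi_\lambda z|^{2b})\le2$. By (7) and the Cauchy–Schwarz inequality, the polynomial

$$\varphi(\lambda)=\Lambda\big(F\cdot(F\circ\Pi_\lambda)\big)$$

is bounded in modulus by $\sqrt2$ on $[-\lambda_0,\lambda_0]$. Its degree is at most $b$. Markov's inequality for polynomials gives $|\varphi'|\le\sqrt2\,b^2/\lambda_0<\frac12$ on this interval. But $\varphi(1)\ge\frac34$ and $\varphi(0)\le\|F\circ\Pi\|_*\le\frac14$, a contradiction. □

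**Proof of Proposition 2.7.** The matrix $M$ is positive semidefinite with trace at most $1$. This gives the stated number of centers. If $|\Delta|\le R/2$, then $\theta$ itself will do.

Otherwise put $e=\Delta/|\Delta|$, and let $\nu$ be the unit vector in the direction of $(\gamma R,-\Delta)$. Its first coordinate is at most $2\gamma$. The form $F\circ\Pi$ is $N$ composed with a contraction, and $\|F\|_*\ge F(1,0)=(\gamma R)^b$. So Lemma 2.6 applies. The triangle inequality for the seminorm $g\mapsto\Lambda(g^2|z|^{2b-2})^{1/2}$ on linear forms gives

$$4\gamma\le2\gamma+(e^TMe)^{1/2}.$$

Hence $e^TMe\ge4\gamma^2$. Eigenvalues below $2\gamma^2$ contribute at most $2\gamma^2$ to this number. Since $\operatorname{tr}M\le1$, one of the retained eigenvectors $f$ satisfies $|e\cdot f|\ge\gamma$. Then $|\Delta\cdot f|\ge\gamma R/2$ and, for the appropriate sign,

$$\big|\Delta\mp\tfrac12\gamma Rf\big|^2\le R^2-\tfrac12\gamma^2R^2+\tfrac14\gamma^2R^2=\kappa^2R^2 .\qquad\square$$

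**Proof of Proposition 2.9.** We establish two facts.

*With probability at least $1-e^{-\ell}$, for every unit vector $u$, every $t$ with $|t-u\cdot\mu|\le1/n$ is admissible for $u$.*

Let $I$ be a window for such a $t$. Each object contributes at most $\ell_1^b$ in modulus to $n'H_{u,I,k}(t)$. If $i$ is regular and $|u\cdot\xi_i|\le\ell-1$, then $u\cdot Z_{i,1}\in I$. Its contribution is then $a(t-u\cdot Z_{i,1})$, where $a$ is deterministic and $|a|\le\ell_1^{b-1}$. By centering, (5), and the Cauchy–Schwarz inequality, its expected contribution has modulus at most $C\ell^b/n$. Consequently,

$$|EH_{u,I,k}(t)|\le C\ell^b(1/n+\varepsilon).$$

Now apply Appendix A(d), with $u$, $t$, $k$, and the endpoints of $I$ as parameters.

*For any data and any $u$, there are no $b+1$ admissible points with mutual distances at least $\rho$.*

Suppose that $t_0,\dots,t_b$ are such points. Let $I_1,I_2,\dots$ be the connected components of $\bigcup_j[\lfloor t_j\rfloor-\ell,\lceil t_j\rceil+\ell]$. Let $I_g$ contain $k_g$ of the points. It is a window for each of them.

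The components are disjoint and $\sum_gk_g=b+1$. So every object has fewer than $k_g$ projected variants in some $I_g$. There are $b+1$ pairs $(g,k)$ with $0\le k<k_g$. For one of them, at least $n'/(b+1)$ objects have exactly $k$ projected variants in $I_g$.

Then $H_{u,I_g,k}$ has degree $k$ and leading coefficient at least $1/(b+1)$. It has modulus at most $\eta$ at $k+1$ of the points $t_j$. By Lagrange interpolation, its leading coefficient is at most

$$(k+1)\eta\rho^{-k}\le(b+1)\eta\rho^{-b}=\frac1{2(b+1)},$$

a contradiction.

We turn to the algorithm. The differences of $\theta_0,\dots,\theta_b$ span a space of dimension at most $b$. For a uniformly random unit vector in this space, some two projections are within $3R$ of each other with probability at most $C/C_0$. Thus the vector in (ii) exists if $C_0$ is large. After enlarging $C_0$, it can be found in a net of constant size on that sphere.

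By the first fact, (iii) never deletes a center within $R$ of $\mu$. By the second, it always deletes some center, since otherwise there would be $b+1$ admissible points more than $R\ge\rho$ apart. So the procedure ends in (i), and maximality bounds the error by $C_0R+R$. □

**Proof of Theorem 2.1.** If the constant in the theorem is large, then $\delta\le1$ forces $n$ to be large and $\varepsilon$ to be small. In particular, one of the first $n'$ objects is regular. By (5), its regular variant is within $\ell\sqrt d$ of $\mu$, except with probability $4e^{-\ell}$. Note also that

$$\rho\le C\ell^2(d/n+\varepsilon^2)^{1/(2b)}. \tag{13}$$

For (b), take a finite $\rho$-net of the balls of radius $\ell\sqrt d$ about the variants of these objects. Prune it with $R=\rho$, and apply Proposition 2.9.

For (a), each cycle of the overall algorithm at least halves $R$. Initially $R\le C_1\ell\sqrt n$, and $R_*\ge1/n$ whenever $C_3\ge1$. So $C_2\ell$ batches suffice, for an integer $C_2$ that does not depend on $C_3$. We choose $C_3$ next and the constant in the theorem last. By (13) and $\delta\le1$, we may then assume

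$$\rho\le R_*\le1,\qquad \kappa^{-J}R_*\le\delta,\qquad m\ge\max\big(d^{b/2},\,n/(6C_2\ell)\big).$$

We claim that the error of the list never exceeds the current value of $R$. Pruning preserves this property on the event of Proposition 2.9. Before a round of reduction steps, condition on all objects used so far and suppose that some center $\theta$ is within $R$ of $\mu$. The new batch is independent of these objects, and $R\ge R_*$. Proposition 2.5 with $s=\varepsilon n$ gives

$$\|N\|_*^2\le C\ell^4(R+\ell)^{2b}\alpha$$

for this center, except with probability $Cn^{-3}$. Since $b\ge2$,

$$\|N\|_*^{1/b}\le C\ell\,\alpha^{1/(2b)}(R+\ell)=\frac{C}{C_3}\Big(\frac{R_*R}{\ell}+R_*\Big)\le\frac{2C}{C_3}R .$$

For large $C_3$, Proposition 2.7 applies and proves the claim. The total failure probability is at most $C\ell n^{-3}\le1/n$. At termination, $R<\kappa^{-J}R_*\le\delta$.

After the first pruning, the list never has more than $b(1+\gamma^{-2})^J$ members. So there are at most $C\ell$ reduction steps, each covered by Appendix A(e). Each pruning involves at most $Cn$ deletions, $C(1+Rn)$ grid points per deletion, and $C\ell^2$ windows per grid point. The bound on the running time follows. □

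**Proof of Corollary 3.2.** Apply Theorem 2.1(a) to one half of the objects. For each center $\theta$ returned, apply it to the other half in dimension $d^2$, after mapping each variant $x$ to $\frac14(x-\theta)(x-\theta)^T$. For the good center we have $|\Delta|\le\delta/2$, and the regular feature has mean $\frac14(V+\Delta\Delta^T)$.

To check (T), pair the centered feature with a matrix of Frobenius norm one, and diagonalize. The result is distributed as

$$\tfrac14\sum_k\big(\lambda_k(g_k^2-1)+2r_kg_k\big),\qquad\sum_k\lambda_k^2\le1,\quad\sum_kr_k^2\le1,$$

with independent standard normal $g_k$. Its exponential moments at $\pm1$ are at most $\exp\sum_k(\lambda_k^2/8+r_k^2/4)<2$. Multiply the estimated feature means by $4$ and use $\|\Delta\Delta^T\|_F\le\delta/4$. Each half fails with probability at most $3/n$. □

**Proof of Lemma 4.1.** Write $s=s_\theta$, and let $\bar s$ be $s\mathbf 1_{[|s|\le1/4]}$ minus its standard normal expectation. Both functions are centered, and $|\bar s|\le\frac12$. Normal tail bounds give $\|s-\bar s\|_2\le Ce^{-c/|\theta|^2}$. The function

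$$q(x_2,\dots,x_b)=1+\bar s(x_2)+\bar s(x_2)\bar s(x_3)+\dots+\bar s(x_2)\cdots\bar s(x_b)$$

is positive and has standard normal expectation one. Take it as the density of the irregular variants. The ordered object has $P_0$-density $(1-s(x_1))\,q$, and $p_\theta$ is its symmetrization.

Replacing $\bar s$ by $s$ changes this density by at most $Ce^{-c/|\theta|^2}$ in $L^2$, since the factors in each product are independent. With $s_j=s(x_j)$, it becomes

$$\sum_{k=1}^b(s_2\cdots s_k-s_1s_2\cdots s_k).$$

After symmetrization this sum telescopes to $1-s_1\cdots s_b$, which proves (3). Finally, $\|s+\theta\cdot x\|_2^2=e^{|\theta|^2}-1-|\theta|^2\le C|\theta|^4$ gives (4). □

**Proof of Theorem 4.2.** We treat the two terms separately.

First let $\delta=c(d/n)^{1/(2b)}\le\frac12$. By (4), $\|p_\theta\|_2^{2n}\le e^d$ for $|\theta|\le\delta$ if $c$ is small. Draw $\theta$ uniformly from this ball, and let $\mathcal A_\theta$ be the event that the list has a member within $\delta/(4eb)$ of $\theta$. Comparing volumes gives

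$$E_\theta P_0^{\otimes n}(\mathcal A_\theta)\le b(4eb)^{-d}\le(4e)^{-d}.$$

By the Cauchy–Schwarz inequality, the average probability of $\mathcal A_\theta$ under $p_\theta^{\otimes n}$ is at most $2^{-d}\le\frac12$.

Next let $\varepsilon>0$, $\delta=c\,\varepsilon^{1/b}$, and $\theta_k=k\delta e_1/(4b)$ for $k\in1..4b$. By (4), $\int\max_kp_{\theta_k}\,dP_0\le1+\varepsilon/4$ if $c$ is small. Normalize this maximum to a density $p^*$. For each $k$, it is a mixture of $p_{\theta_k}$ and a remainder of weight at most $\varepsilon/4$.

A list of $b$ points is within $\delta/(10b)$ of at most $b$ of the $\theta_k$. So, under sampling from $p^*$, some $\theta_k$ is approximated this well with probability at most $\frac14$. Regard the objects drawn from its remainder as outliers. There are at most $\varepsilon n$ of them with probability at least $\frac34$. Hence, for some fixed outlier set of permitted size, the success probability is at most $\frac13$. □

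**Proof of Theorem 4.3.** Suppose that such an algorithm exists. We may assume $\zeta<\frac14$. Put

$$\lambda=d^{\,b/4-b\zeta/2},\qquad\chi=\frac{\lambda}{2\sqrt n},\qquad\delta=\big(\chi\sqrt{2/\pi}\big)^{1/b}.$$

Then $\delta$ is of order $d^{1/4-\zeta/2}n^{-1/(2b)}$, so the promised error is $o(\delta)$. Moreover,

$$\lambda\delta\le Cd^{(b+1)/4-a/(2b)}\to0. \tag{14}$$

Given $Y$, add and subtract an independent standard normal tensor and divide by $\sqrt2$. This standard cloning device (see [5]) yields tensors $Y'$ and $Y''$ with signal $\lambda/\sqrt2$, independent given $v$. We condition on $v$ and convert $Y'$ into objects.

Draw independent $x_{i,j}\sim N(0,I_d)$, and let $X$ be the $n\times d^b$ matrix with rows $x_{i,1}\otimes\dots\otimes x_{i,b}$. Since $a>2b$,

$$E\|X^TX/n-I\|_F^2\le(d(d+2))^b/n\to0 .$$

So $\|X\|^2\le2n$ with probability $1-o(1)$; otherwise we abort. Compute

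$$r=XY'/\sqrt{2n}+\tilde r,\qquad\tilde r\sim N\big(0,\,I_n-XX^T/(2n)\big),$$

with fresh noise $\tilde r$. Given the $x_{i,j}$, the entries $r_i$ are independent with laws $N(\chi\psi(x_i),1)$, where $\psi(x)=\prod_j(v\cdot x_j)$.

Put $\sigma=(-1)^{b+1}$ and multiply $x_{i,1}$ by $\sigma\operatorname{sign}r_i$. A sign change of $x_{i,1}$ preserves $P_0$ and changes the sign of $\psi$. Up to $o(1)$ in total variation, the resulting objects are therefore independent with $P_0$-density

$$g=2\Phi(\sigma\chi\psi),$$

where $\Phi$ is the standard normal distribution function.

From $|2\Phi(t)-1-\sqrt{2/\pi}\,t|\le|t|^3$ and (4), we obtain $\|g-p_{\delta v}\|_2\le C\delta^{b+1}$. Also $P_0[g<\frac12]\le P_0[|\chi\psi|>\frac12]\le C\delta^{4b}$. Splitting the integral at $g=\frac12$ gives

$$\int(\sqrt g-\sqrt{p_{\delta v}})^2\,dP_0\le2\|g-p_{\delta v}\|_2^2+\|g-p_{\delta v}\|_2\,P_0[g<\tfrac12]^{1/2}\le C\delta^{2b+2}.$$

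The total variation distance between the $n$-fold products is thus at most $C\sqrt n\,\delta^{b+1}\le C\lambda\delta$. It tends to zero by (14).

Run the supposed algorithm on these objects and normalize its nonzero outputs. With probability at least $\frac12-o(1)$, one of the resulting unit vectors has $\hat v\cdot v=1-o(1)$. Choose the one that maximizes $|Y''\cdot\hat v^{\otimes b}|$. Each score is the modulus of $\lambda(\hat v\cdot v)^b/\sqrt2$ plus a standard normal variable. There are polynomially many candidates, and they are independent of $Y''$. So with probability $1-o(1)$ all these normal variables are $O(\sqrt{\ln d})=o(\lambda)$. The chosen vector then has $|\hat v\cdot v|=1-o(1)$, contradicting (TP$_b$). □

**Proof of Proposition 4.4.** Let $a_k$ be the squared norm of the Hermite component of degree $k$ of $p_{\delta v}$. It does not depend on $v$, and $a_0=1$. The product $\prod_js_{\delta v}(x_j)$ has no component of degree below $b$. By (3), (4), and $\delta\le1/\ln n$,

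$$\sum_{1\le k<b}a_k\le C/n,\qquad\sum_{k\ge b}a_k\le C\delta^{2b}.$$

By Mehler's formula, the components of degree $k$ of $p_{\delta v}$ and $p_{\delta v'}$ have inner product $a_k(v\cdot v')^k$. Write $(\sum_ka_kt^k)^n=\sum_jc_jt^j$. The projection of the likelihood ratio onto polynomials of degree at most $D$ then has squared norm $\sum_{j\le D}c_jE(v\cdot v')^j$, where $v'$ is an independent copy of $v$.

Put $t_0=\sqrt{D/d}$. For $1\le j\le D$ we have $0\le E(v\cdot v')^j\le(j/d)^{j/2}\le t_0^j$. The squared norm is therefore at most

$$\Big(\sum_ka_kt_0^k\Big)^n\le\exp\big(Ct_0+Cn\delta^{2b}t_0^b\big).$$

Remove the constant component and apply the Cauchy–Schwarz inequality. □
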